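# A Note on Bad Starting Points of the Weiszfeld Procedure with $l_p$ Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Weiszfeld procedure for the minisum location problem with $l_p$ distances may fail if an iterate lands on a singular point. Brimberg and Chen stated that, for every $p\ge1$, the starting points for which this happens form a set of measure zero, provided the weights are positive and no coordinate is constant over the demand points. We prove this theorem without computing the Jacobian matrix of the iteration. For $1\le p\le2$, and for every noninteger $p>2$, the proof is a short calculus argument. The integers $p\ge3$ are handled by one algebraic lemma. The proof also supplies a step that is missing from the original argument.

**Keywords:** Minisum location problem, Weiszfeld procedure, $l_p$ norm, Singular points, Sets of measure zero.

## 1. INTRODUCTION

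Given demand points $a_i=(a_{i1},\dots,a_{iN})^\top\in\mathbb R^N$ and weights $w_i>0$, $i=1,\dots,m$, the single facility minisum problem is

$$\min_{x\in\mathbb R^N}\ \sum_{i=1}^m w_i\,\rho_i(x)^{1/p},\qquad \rho_i(x)=\sum_{t=1}^N|x_t-a_{it}|^p,\qquad p\ge1. \tag{1}$$

Weiszfeld [1] introduced a fixed point iteration for the Euclidean case $p=2$. Kuhn [2] proved its convergence, and Brimberg and Love [3] treated $1\le p\le2$. These results require that no iterate be a singular point. One can modify the algorithm at such points, as Lai et al. [4] do. For the unmodified algorithm, the question is how many starting points are *bad*, that is, lead to a singular point.

For $p=2$, Chandrasekaran and Tamir [5] showed that the bad set can be uncountable. Brimberg [6] argued that it is countable when the demand points affinely span $\mathbb R^N$. Cánovas, Cañavate and Marín [7] found counterexamples to that proof, and a revised argument was offered in [8].

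The closest work to ours is that of Brimberg and Chen [9], whose Theorem 2 states that the bad set has measure zero for every $p\ge1$, assuming that no coordinate is constant over the demand points. They compute the Jacobian matrix of the iteration, divide the space into cells, and apply the inverse function theorem in each cell. For $p=2$ they rely on [6]. For $p>1$, $p\neq2$, their Lemma 1 deduces that the Jacobian determinant is nonzero almost everywhere from its smoothness and the general form of its entries. This leaves open the possibility that it vanishes throughout a cell. We know of no later proof for general $p$.

We keep the cells and the inverse function theorem from [9], but use neither the Jacobian formulas nor any result of [6,8,9]. The main observation is that, if the determinant vanished throughout a cell, the $(p-2)$th power of the distance to a face would be smoother at that face than it is. This settles every $p$ except the integers $p\ge2$. For $p=2$, an expansion at infinity suffices. The integers $p\ge3$ lie outside the range of the convergence theorem in [3] and take more work: our lemma for them is longer than the incomplete step that it replaces.

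Section 2 recalls the procedure, and Section 3 proves the theorem.

## 2. REVIEW OF THE ITERATIVE PROCEDURE

The stationarity conditions for (1) lead to the iteration $x^{q+1}=f(x^q)$, where

$$f_t(x)=\frac{\sum_i a_{it}\,y_{it}(x)}{\sum_i y_{it}(x)},\qquad y_{it}(x)=w_i\,|x_t-a_{it}|^{p-2}\rho_i(x)^{(1-p)/p},\qquad t=1,\dots,N. \tag{2}$$

For $p=2$, the factor $|x_t-a_{it}|^{p-2}$ is read as $1$. As in [9], we assume throughout:

**(A)** For each $t$, the numbers $a_{1t},\dots,a_{mt}$ are not all equal.

Let $H$ be the union of the hyperplanes $x_t=a_{it}$. The map $f$ is defined outside the singular set

$$S=\begin{cases}H,&1\le p<2,\\ \{a_1,\dots,a_m\},&p\ge2.\end{cases}$$

The sequence $x^0,x^1,\dots$ is *regular* if it never meets $S$. Otherwise $x^0$ is bad. How the procedure is continued on $S$ plays no role in this definition. Without (A), every starting point would be bad for $p<2$.

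A *cell* is a connected component of $\mathbb R^N\setminus H$. It is a product $I_1\times\dots\times I_N$ of open intervals, each having one or two finite endpoints. On a cell, every $y_{it}$ is positive and $f$ is real analytic. We call a set *null* if it has Lebesgue measure zero.

## 3. ANALYSIS OF THE BAD STARTING POINTS

We begin with a standard fact (compare Ponomarev [10]).

**Lemma 1.** *Let $\Omega\subset\mathbb R^N$ be open and connected, and let $\phi:\Omega\to\mathbb R^d$ be real analytic. If $\phi'$ has rank $d$ at some point, then $\phi^{-1}(E)$ is null for every null set $E\subset\mathbb R^d$.*

*Proof.* Some $d\times d$ minor of $\phi'$ is not identically zero. A real analytic function on a connected open set is either identically zero or nonzero almost everywhere [11], so this minor vanishes only on a null set. Near any other point, $\phi$ together with $N-d$ of the coordinates forms a diffeomorphism, which carries $\phi^{-1}(E)$ into the null set $E\times\mathbb R^{N-d}$. Countably many such neighborhoods cover these points. ∎

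It remains to find points of full rank.

**Lemma 2.** *If $p=1$, or if $p>1$ is not an integer, then $\det f'$ does not vanish identically on any cell.*

*Proof.* We use induction on $N$, allowing more generally $\rho_i=c_i+\sum_t|x_t-a_{it}|^p$ in (2), with constants $c_i\ge0$. Suppose that $\det f'\equiv0$ on the cell $C=C'\times I_N$. Write $x=(u,x_N)$ and $f=(g,f_N)$. Let $v$ be a finite endpoint of $I_N$, and put $z=\pm(x_N-v)$, with the sign that makes $z>0$ on $C$.

Let $r=\lfloor p\rfloor\ge1$. If $N\ge2$, the variable $x_N$ enters $g$ only through the factors $\rho_i^{(1-p)/p}$, which are positive and of class $C^r$ on $C'\times\mathbb R$. Hence $g$ is $C^r$ across the face $x_N=v$. Moreover, $g(\cdot,v)$ is a map of the same kind in dimension $N-1$, with constants $c_i+|v-a_{iN}|^p$. By induction, its derivative is invertible at some $u^0\in C'$. Thus $(g,z)$ is a system of $C^r$ coordinates near $(u^0,v)$. If $N=1$, then $u$ and $g$ are absent and $z$ alone is the coordinate.

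Take a small box around this point in these coordinates. The equation $\det f'=0$ says that $\partial f_N/\partial z=0$ for $z>0$. So on each segment $\{g=\text{const},\ 0<z<\delta\}$ of the box, $f_N$ has a constant value $b$. By (2), along this segment,

$$(b-v)\,Y=\sum_{i:\,a_{iN}\ne v}(a_{iN}-b)\,y_{iN},\qquad\text{where}\quad Y=\sum_{i:\,a_{iN}=v}y_{iN}. \tag{3}$$

The right side extends to a $C^r$ function of $z$ near $0$, but $Y$ does not. Indeed, if $N=1$ and one of the terms of $Y$ has $c_i=0$, then $Y\ge w_i/z$. In all other cases $Y$ is $z^{p-2}$ times a positive $C^r$ function, and the $r$th derivative of $z^{p-2}$ is unbounded, because $p-2$ is less than $r$ and is not a nonnegative integer.

Therefore $b=v$. Thus $f_N=v$ on an open subset of $C$, and by analyticity on all of $C$. This holds for every finite endpoint $v$ of $I_N$, so there is only one such endpoint, and it is the largest or the smallest of the $a_{iN}$. But by (A), the weighted average $f_N$ lies strictly between these two values, a contradiction. ∎

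In the Euclidean case $f$ takes its values in the affine hull $L$ of the demand points, so full rank must be understood relative to $L$.

**Lemma 3.** *If $p=2$, then $f'$ has rank $\dim L$ at some point.*

*Proof.* Translate so that $\sum_iw_ia_i=0$. Then $L$ is the linear span of the $a_i$. For $x=u/\|u\|^2$ we have

$$\|x-a_i\|^{-1}=\|u\|\,\bigl(1-2a_i^\top u+\|a_i\|^2\|u\|^2\bigr)^{-1/2}.$$

The factor $\|u\|$ cancels in (2). Hence $f(u/\|u\|^2)$ extends analytically to $u=0$, with derivative $\sum_iw_ia_ia_i^\top/\sum_iw_i$ there. This matrix has range $L$, so the rank is also $\dim L$ for small $u\ne0$. ∎

The last lemma is needed only for integers $p\ge3$, where $f$ is algebraic on each cell. It uses the classical method of proving algebraic independence by leading monomials (see, e.g., [12, Theorem 2.6]), together with two textbook facts.

* *Kummer theory* [13, Chapter VI, §8]. Let $K\supset\mathbb C$ be a field and let $\rho_1,\dots,\rho_m\in K$ be nonzero. Suppose that no product $\prod\rho_i^{e_i}$, with $0\le e_i<p$ not all zero, is a $p$th power in $K$. Then $K(\rho_1^{1/p},\dots,\rho_m^{1/p})$ has degree $p^m$ over $K$. Consequently, any choice of $p$th roots of the $\rho_i$ in an extension of $K$ defines an embedding of this field over $K$.
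* *Puiseux series* [14, §2.6]. The Puiseux series over a real closed field form a real closed field.

**Lemma 4.** *If $p\ge3$ is an integer and $N\ge2$, then $\det f'$ does not vanish identically on any cell.*

*Proof.* Merge coincident demand points by adding their weights, and translate so that $a_m=0$. On the given cell, each $|x_t-a_{it}|$ equals $\pm(x_t-a_{it})$ with a fixed sign. We use these signs to regard $|x_t-a_{it}|$ and $\rho_i$ as polynomials. The $f_t$ then belong to the field $F=\mathbb C(x)(\rho_1^{1/p},\dots,\rho_m^{1/p})$, which has transcendence degree $N$.

It suffices to show that $f_1,\dots,f_N$ are algebraically independent over $\mathbb C$. For then each $x_j$ is algebraic over $\mathbb C(f_1,\dots,f_N)$, and differentiating its minimal equation expresses $dx_j$ as a combination of the $df_t$ at a generic point of the cell.

*Step 1: The roots may be chosen freely.* Each $\rho_i$ has a simple irreducible factor that divides no other $\rho_k$. For $N\ge3$, the Fermat polynomial $\rho_i$ is itself irreducible, and its only critical point is $a_i$. For $N=2$, it defines $p$ distinct lines through $a_i$. At least one of them is nonreal and therefore passes through no other $a_k$. So Kummer theory applies, and we may test independence with any choice of the roots.

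*Step 2: Numbering.* Call $a_i$, $i<m$, *exceptional* if the polynomial $\rho_i$ vanishes at $0$. List the nonzero demand points with the exceptional ones first. For each coordinate, select the first point of the list that is nonzero in that coordinate; it exists by (A). Attach to each selected point one coordinate for which it was selected.

Renumber the selected points as $a_1,\dots,a_n$ in reverse order of the list, and renumber the coordinates so that $k$ is attached to $a_k$. Then

$$a_{kk}\ne0,\qquad a_{kj}=0\quad\text{for } j<k\qquad(k=1,\dots,n). \tag{4}$$

*Step 3: Expansion at the origin.* Starting from $\mathbb R$, take Puiseux series successively in $\xi_2,\dots,\xi_N,\tau$, obtaining a real closed field $R$. Put $\xi_1=1$ and $x_t=\tau\xi_t$. Order monomials by the exponent of $\tau$, then by those of $\xi_N,\dots,\xi_2$, a smaller exponent giving a larger monomial. Thus $1\succ x_1\succ\dots\succ x_N$. Write $[h]$ for the leading (largest) monomial of $h\in R(\sqrt{-1})$, with $[0]=0$.

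Each $\rho_i$ has a $p$th root in $R$, since for even $p$ it is a sum of squares. Let $\eta_{it}\in R$ be the resulting value of $y_{it}$, and put $\beta=1-1/p$. In $\rho_i$, the coefficient of $x_j$ is $\pm p\,a_{ij}^{p-1}$. Hence, when $a_{it}\ne0$:

* If $a_i$ is not exceptional, $\eta_{it}$ is a power series in $x$ with nonzero constant term. For $j\ne t$, its coefficient of $x_j$ is nonzero exactly when $a_{ij}\ne0$.
* If $a_i$ is exceptional, $[\eta_{it}]=x_j^{-\beta}$, where $j\le t$ is the least index with $a_{ij}\ne0$.

Now multiply the roots with indices $1,\dots,n$ by $\omega=\exp(2\pi\sqrt{-1}/p)$. Since $\omega^{1-p}=\omega$, the numerator of $f_t$ becomes

$$G_t=U_t+\omega V_t,\qquad U_t=\sum_{i>n}a_{it}\eta_{it},\qquad V_t=\sum_{i\le n}a_{it}\eta_{it}.$$

As $\omega$ is not real, $U_t$ cannot cancel $\omega V_t$, so $[G_t]\succeq[V_t]$. There are two cases.

(i) *No exceptional point has $a_{it}\neq0$.* Then $G_t$ is a power series in $x$. Let $k\le n$ be least with $a_{kt}\ne0$. By (4), $k\le t$. If $k=t$, then (4) gives $V_t=a_{tt}\eta_{tt}$, which has a nonzero constant term. If $k<t$, then by (4) exactly one term of $V_t$, the $k$th, has a nonzero coefficient of $x_k$. Either way,
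$$[G_t]\in\{1,x_1,\dots,x_{t-1}\}.$$

(ii) *Some exceptional point has $a_{it}\ne0$.* Then so does a selected exceptional point. By (4), the nonzero exceptional terms of $V_t$ have distinct leading monomials $x_i^{-\beta}$, and these dominate the other terms. No term of $G_t$ exceeds $x_t^{-\beta}$. Hence
$$\tau^{-\beta}\preceq[G_t]\preceq\tau^{-\beta}\xi_t^{-\beta}.$$

Thus $[G_1]$ is $1$ or $\tau^{-\beta}$. For $t\geq2$, in both cases, $[G_t]$ contains none of $\xi_{t+1},\dots,\xi_N$, and its exponent of $\xi_t$ is at most $0$.

The denominator of $f_t$ has leading monomial $[\eta_{mt}]=\tau^{-1}\xi_t^{p-2}$, because its other terms have $\tau$-exponent at least $-\beta>-1$. Therefore

$$[f_t]=\tau\,\xi_t^{2-p}\,[G_t].$$

So $[f_1]$ is a positive power of $\tau$. For $t\ge2$, $[f_t]$ involves only $\tau,\xi_2,\dots,\xi_t$, with a negative exponent of $\xi_t$. These $N$ exponent vectors form a nonsingular triangular system. Distinct monomials in $f_1,\dots,f_N$ therefore have distinct leading monomials, and no nontrivial linear combination of them vanishes. ∎

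The theorem of Brimberg and Chen now follows.

**Theorem 5.** *Let $p\ge1$, let the weights be positive, and assume* (A). *Then the sequence generated by* (2) *is regular for every starting point outside a null subset of $\mathbb R^N$.*

*Proof.* The bad set is $B=\bigcup_{q\ge0}B_q$, where $B_0=S$ and $B_{q+1}=\{x\notin S: f(x)\in B_q\}$. Since $S$ is null, $B$ is null whenever preimages of null sets under $f$ are null. We distinguish three cases.

(a) *$p\ne2$ or $N=1$.* If $N=1$, then $y_{i1}=w_i/|x-a_i|$, so neither $f$ nor $S$ depends on $p$, and we may take $p=1$. By Lemma 2 or Lemma 4, Lemma 1 applies on every cell. There are finitely many cells, and they cover the complement of the null set $H$.

(b) *$p=2$, $N\ge2$ and $L=\mathbb R^N$.* The map $f$ is analytic on the connected set $\mathbb R^N\setminus S$. Apply Lemmas 3 and 1.

(c) *$p=2$ and $L\ne\mathbb R^N$.* By (A), $d=\dim L\ge1$. Identify $L$ isometrically with $\mathbb R^d$. The restriction of $f$ to $L$ is then the Euclidean iteration for points that affinely span $\mathbb R^d$. By (a) or (b), $B\cap L$ is null in $L$. Lemmas 3 and 1, applied to $f:\mathbb R^N\setminus S\to L$, show that $B=S\cup f^{-1}(B\cap L)$ is null in $\mathbb R^N$. ∎

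**Remark.** The proof in [9] also asserts that the bad set is countable for $p>2$. That stronger assertion is false. Take $p=3$, $N=4$ and unit weights, and let the demand points be the origin and the four cyclic shifts of $(-1,2,2,3)$. For $2<s<3$, the point $x=(s,s,s,s)$ is equidistant from the four shifts, so each numerator in (2) is a multiple of

$$-(s+1)+4(s-2)+3(3-s)=0.$$

A whole segment is therefore sent to a demand point in one step.

## 4. CONCLUSIONS

For every $p\ge1$, with positive weights and under assumption (A), the bad starting points of the Weiszfeld procedure form a null set. The proof needs only one point of full rank in each region where the iteration is analytic, and it obtains these points without formulas for the Jacobian matrix.

For $1\le p\le2$, Lemmas 1–3 suffice. In this range regular sequences converge to an optimal solution [3]. Hence, under the same assumptions and in exact arithmetic, the procedure converges to an optimal solution with probability one when the starting point is drawn from a distribution with a density.
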